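# Making Bianchi's Assumption Exact: The Stability Limit of Event-based Systems with Bernoulli Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-based systems that share a contention channel are often analyzed under Bianchi's assumption, which treats the interference seen by each loop as independent. In a finite network with memoryless contention resolution, this independence is exact if every scheduler is *white*: its event probability, given all its earlier events and acknowledgements, is a constant $p$. We determine which plants white schedulers can stabilize. We consider stabilizable linear plants with nondegenerate Gaussian noise, packets that carry the state, and controllers that see only delivered packets. Let $s$ be the probability that an event is delivered, let $0<p,s<1$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the moduli of the plant eigenvalues. A mean square stabilizing white policy exists if and only if
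$$(\lambda_1\cdots\lambda_m)^2\big(1-p+p(1-s)^{m/(m+2)}\big)^{m+2}<1,\qquad m=1,\dots,n.$$
A single policy, designed without knowledge of the network, attains this limit. The region is strictly larger than the one given by the known sufficient condition $(1-ps)\lambda_1^2<1$. In contrast, a white policy that only compares the error norm with a history-dependent threshold is unstable whenever $(1-ps)\lambda_1^2>1$. For first-order plants, a threshold combined with random dummy events attains the limit.

## 1 Introduction

### 1.1 Motivation

When event-based control loops share a wireless channel, collisions couple their estimation errors. Two loops that have just collided both have large errors, so they are likely to collide again. Ramesh, Sandberg and Johansson [1] remove this coupling by adopting Bianchi's assumption [2]. They then propose a constant-probability policy, whose thresholds give the same event probability $p$ at every delay. If an event is delivered with probability $s$, their stability condition for a plant of spectral radius $\rho$ is
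$$(1-ps)\rho^2<1. \tag{1}$$

Their policy fixes the event probability given the delay. It does not fix the probability given the earlier, failed events. The traffic therefore remains correlated, and (1) can certify a network that is unstable (Example 2.1). A scheduler knows its own failed events, however, and can hold the probability constant given these as well. Bianchi's assumption then becomes a property of the design. We call such a policy *white*.

The events of a white policy have exactly the distribution of coin tosses, and (1) is the stability limit of a scheduler that tosses coins. Can a white scheduler stabilize more by looking at the state? If so, how much more, and with what kind of rule?

### 1.2 Main Contributions

The first contribution is a necessary and sufficient condition for the existence of a stabilizing white policy (Theorem 3.1). It holds for the linear Gaussian model of Section 2, with $0<p,s<1$. It covers plants of any order, any finite number of loops, and contention with or without retransmissions inside a sampling period. The stabilizing policy does not depend on $s$, so it need not be redesigned for a different network.

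The second contribution concerns the form of the policy. Every white policy is stable under (1), while a white level-crossing policy is unstable when (1) is strictly reversed (Theorem 3.2). For first-order plants, we recover the whole stability region by adding random events at times when the error is *below* the threshold (Theorem 4.1).

### 1.3 Related Work

Bianchi's assumption was applied to event-based systems in [1,3]. Mean-field limits justify it in certain large networks [4]. Event-triggered stabilization over a link whose losses are independent by assumption is studied in [5].

The closest work is that of Balaghiinaloo, Antunes, Mamduhi and Hirche [6]. Their *tunable admissible schedulers* with a constant probability are our white policies, and they observe that such schedulers decouple a collision channel. They construct one that has a lower quadratic cost than coin tossing. It reverts to coin tossing after the first collision, and its stability guarantee is again (1). To our knowledge, no white policy was known to be stable beyond (1), and the limit of the class was not known.

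Without a constraint on the traffic distribution, threshold policies are optimal in standard scalar estimation problems [7], also with packet drops [8]. Theorem 3.2 shows that whiteness changes this.

Several of our tools come from other settings. Conditions on products of eigenvalues are familiar from data-rate theorems [9], and the exponent $m/(m+2)$ from quantization [10]. Producing a prescribed distribution through conditional quantiles is the idea of posterior matching [11]. We also use a slice-sampling step [12], the longest-queue-first rule [13], and Birnbaum's comparison of peakedness [14].

### 1.4 Outline

Section 2 gives the model and shows that white policies decouple the network. Section 3 states and proves the stability results. Section 4 gives the first-order design. Sections 5 and 6 contain examples and conclusions.

## 2 Problem Formulation

We use the architecture of [1], with $M$ loops indexed by $j$. The index is dropped when only one loop is discussed. The letters $C$ and $c$ denote positive constants that do not depend on time and may change between lines.

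### 2.1 Closed-loop System Model

**Plant:** The state $x_k\in\mathbb R^n$ obeys
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=w_{-1},$$
where the $w_k$ are i.i.d. $\mathcal N(0,R_w)$, $R_w\succ0$, and $(A,B)$ is stabilizable. The eigenvalue moduli of $A$, with multiplicity, are $\rho=\lambda_1\ge\dots\ge\lambda_n$.

**Scheduler:** An event at time $k$ is indicated by $\gamma_k=1$, and a delivery by $\delta_k=1$. Deliveries are acknowledged. The history of the loop is $H_k=(\gamma_l,\delta_l)_{0\le l\le k}$. A policy computes $\gamma_k$ from $H_{k-1}$, the noises $w_{-1},\dots,w_{k-1}$, and private random numbers that are independent of the noise. This includes all rules based on past and present states. We write $\xi^j$ for the collection of all noises and private random numbers of loop $j$. The $\xi^j$ are independent.

**Contention resolution mechanism (CRM):** The deliveries are given by
$$\delta_k^j=\Psi^j(\gamma^1_k,\dots,\gamma_k^M,\omega_k)\le\gamma_k^j,$$
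where the $\omega_k$ are i.i.d., finite-valued, and independent of $(\xi^1,\dots,\xi^M)$. This covers CSMA with persistence probability $p_\alpha$ and any fixed number of attempts per sampling period.

**Observer and controller:** With $\hat x_{-1}=0$, $u_{-1}=0$ and $A-BL$ Schur stable,
$$\hat x_k=\delta_kx_k+(1-\delta_k)(A\hat x_{k-1}+Bu_{k-1}),\qquad u_k=-L\hat x_k. \tag{2}$$
The prediction error is $e_k=x_k-A\hat x_{k-1}-Bu_{k-1}$, and the estimation error is $\tilde x_k=(1-\delta_k)e_k$. Thus $e_{k+1}=A\tilde x_k+w_k$.

**Definition 2.1 (Stability).** A loop is *stable* if $\sup_k\mathbf E|x_k|^2<\infty$.

Under (2), stability is equivalent to $\sup_k\mathbf E|\tilde x_k|^2<\infty$. One direction follows from $x_{k+1}=(A-BL)x_k+BL\tilde x_k+w_k$. The other follows from $|\hat x_k|\le\sum_{l\le k}\|(A-BL)^{k-l}\|\,|x_l|$.

### 2.2 Network Interaction Model

Let $a_k^j$ be the value of $\Psi^j$ at time $k$ when $\gamma^j_k$ is replaced by $1$. It indicates that the channel is available to loop $j$, and $\delta_k^j=\gamma_k^ja_k^j$. We say that *Bianchi's assumption is exact* for loop $j$ if the sequence $(a_k^j)$ is i.i.d. and independent of $\xi^j$. The next example shows why exactness matters.

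**Example 2.1.** Take two first-order loops with $A=1.1$, one attempt per period, and $p_\alpha=1$. Give both the constant-probability thresholds of [1] with $p=1/2$. Bianchi's model yields $s=1/2$, so (1) holds. By [1, Lemma 3.3], the error distribution used to compute the thresholds is more concentrated than the open-loop Gaussian one. Hence the threshold at delay $d$ is $O(1.1^d)$. With positive probability, both open-loop errors stay above these thresholds forever; see (7) below. The loops then collide at every step, so the actual network is unstable.

**Definition 2.2 (White Policy).** A policy is *white with rate $p$* if $\mathbf P(\gamma_k=1\mid H_{k-1})=p$ almost surely for every $k$.

The decoupling in the following lemma is noted in [6, Section II-C] for the collision channel. We include a proof for a general CRM.

**Lemma 2.1 (Exact Decoupling).**

1. The conditional law of $\xi^j$ given $H^j_{k-1}$ does not depend on the CRM or on the other loops.
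2. If each loop $i\ne j$ is white with rate $p_i$, then Bianchi's assumption is exact for loop $j$. The probability $s_j=\mathbf P(a_k^j=1)$ is the mean of $\Psi^j$ when $\gamma^j=1$ and the other $\gamma^i$ are independent Bernoulli($p_i$) variables.

**Proof.** For a value $h$ of $H_{k-1}^i$, let $\mathcal D_i(h)$ be the event that policy $i$, supplied with the successive prefixes of $h$, returns the events recorded in $h$. This event depends only on $\xi^i$.

Let $\mathcal G_k$ be the finite $\sigma$-field generated by all $\omega_l$ and $\gamma_l^i$ with $l<k$. An atom of $\mathcal G_k$ fixes the histories $h^1,\dots,h^M$. By induction on time, the atom is the intersection of $\mathcal D_1(h^1),\dots,\mathcal D_M(h^M)$ with an event that fixes $\omega_0,\dots,\omega_{k-1}$. Given the atom, $\xi^1,\dots,\xi^M,\omega_k$ are therefore independent, and $\xi^i$ has its original law conditioned on $\mathcal D_i(h^i)$. This law depends on the atom only through $h^i$, which proves part 1.

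It follows that, given $\mathcal G_k$ and $\xi^j$, the $\gamma_k^i$ with $i\neq j$ are independent Bernoulli($p_i$) variables, independent of $\omega_k$. Hence $\mathbf P(a_k^j=1\mid\mathcal G_k,\xi^j)=s_j$. The earlier $a_l^j$ are $\mathcal G_k$-measurable, so part 2 follows. ∎

With one attempt per period, $s_j=p_\alpha\prod_{i\ne j}(1-p_ip_\alpha)$, which is the value used in [1].

**Remark 2.1 (A Converse for Two Loops).** Let $M=2$, with one attempt and $p_\alpha=1$. Then $a^1_k=1-\gamma_k^2$, and $H^2_{k-1}$ is a function of $\xi^1$ and $\gamma^2_0,\dots,\gamma^2_{k-1}$. So Bianchi's assumption is exact for loop 1 only if loop 2 is white.

From now on all loops are white, and we study one loop with $0<p<1$ and $0<s<1$. We write $\ell=1-ps$ for its loss probability.

Set $\delta_{-1}=1$, fix $t\ge-1$, and let $\mathbf P_t=\mathbf P(\,\cdot\mid\delta_t=1)$. Define
$$X_0=0,\qquad X_{d+1}=AX_d+w_{t+d}.$$
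Until the next delivery, $e_{t+d}=X_d$. The law of $(X_d)$ under $\mathbf P_t$ does not depend on $t$.

Let $\Gamma_1,\Gamma_2,\dots$ be the events that the policy would generate at times $t+1,t+2,\dots$ if no further acknowledgement arrived. Put
$$W_d=(1-s)^{\Gamma_1+\dots+\Gamma_d},\qquad \mu_d^t=\mathbf E_t\big[W_d|X_d|^2\big].$$
A policy is *restarting* if, after every delivery, it computes each $\Gamma_d$ by the same rule from $X_1,\dots,X_d$ and a fresh set of random numbers. For such a policy, $\mu_d^t=\mu_d$ does not depend on $t$.

**Lemma 2.2 (Reduction to One Cycle).**

1. A restarting policy whose $\Gamma_d$ are i.i.d. Bernoulli($p$) is white in every network.
2. For every white policy, the $\Gamma_d$ are i.i.d. Bernoulli($p$) under $\mathbf P_t$. For every function $\varphi\ge0$ of $\xi$ and $a_0,\dots,a_t$,
$$\mathbf E_t[\varphi;\ \delta_{t+1}=\dots=\delta_{t+d}=0]=\mathbf E_t[W_d\,\varphi]. \tag{3}$$
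In particular,
$$\mathbf E|\tilde x_k|^2=\mu^{-1}_{k+1}+ps\sum_{d=1}^k\mu_d^{k-d}. \tag{4}$$

**Proof.** For a restarting policy, $\mathcal D(h)$ is an intersection of independent events, one for each interval between deliveries. The conditional event probability at delay $d$ is therefore $\mathbf P(\Gamma_d=1\mid\Gamma_1,\dots,\Gamma_{d-1})=p$.

For part 2, no delivery occurs at $t+1,\dots,t+d$ exactly when $a_{t+l}=0$ for every $l\le d$ with $\Gamma_l=1$. Lemma 2.1 then gives (3). Now fix a binary word of length $d$ with $r$ ones. By whiteness and the chain rule, the loop produces this word without a delivery with probability $p^r(1-p)^{d-r}(1-s)^r$. By (3), this is also $(1-s)^r$ times the probability that $(\Gamma_1,\dots,\Gamma_d)$ equals the word. This identifies the law of $\Gamma$. Splitting according to the last delivery gives (4). ∎

When only one cycle is involved, we drop $t$ and number its noises $w_0,w_1,\dots$.

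## 3 Stability Analysis

We state the main result first. We then explain why level crossing does not attain it, and construct an auxiliary system that leads to its proof.

### 3.1 Main Result: The Stability Limit of White Policies

For $1\le m\le n$, define
$$D_m=\lambda_1\cdots\lambda_m,\qquad \beta_m=1-p+p(1-s)^{m/(m+2)},\qquad \kappa_m=D_m^{2/m}\beta_m^{(m+2)/m}.$$

**Theorem 3.1.** Consider a loop in a network of white policies, with $0<p,s<1$.

1. If $\kappa_m\ge1$ for some $m$, then $\mathbf E|x_k|^2\to\infty$ for every white policy of rate $p$. This remains true if (2) is replaced by any controller in which $u_k$ is a function of $(\delta_l,\delta_lx_l)_{l\le k}$.
2. There is a white policy of rate $p$, depending only on $A$, $R_w$ and $p$, under which the loop with controller (2) is stable whenever
$$\kappa_m<1,\qquad m=1,\dots,n. \tag{5}$$

The proof is in Section 3.4. Since $s_j$ depends on the other loops only through their rates, all $M$ loops can be stabilized together exactly when each satisfies (5). For a first-order plant, the condition reads
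$$\rho^2\big(1-p+p\sqrt[3]{1-s}\,\big)^3<1. \tag{6}$$

**Remark 3.1 (Comparison with (1)).** Strict concavity of $x\mapsto x^{m/(m+2)}$ gives $\beta_m^{(m+2)/m}<\ell$. So (5) is strictly weaker than (1) for every $n$ and all $0<p,s<1$. For $A=\rho I_n$, we have $\kappa_n\to\ell\rho^2$ as $n\to\infty$. Thus the constant in (1) is the best one that does not use the order or the remaining eigenvalues of the plant.

**Remark 3.2 (Choice of the Persistence Probability).** With one attempt per period, write $s=p_\alpha q$, where $q$ is the probability that no other loop transmits. Condition (1), and the interference that the loop causes, depend on $p$ and $p_\alpha$ only through the load $u=pp_\alpha$. Condition (5) distinguishes them. We have $1-\beta_m=p\,\phi(uq/p)$, where $\phi(x)=1-(1-x)^{m/(m+2)}$ is strictly convex and $\phi(0)=0$. At fixed $u$ and $q$, the region (5) is therefore largest for $p_\alpha=1$, when the scheduler does all the thinning of the traffic.

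### 3.2 Why Level Crossing Falls Short

A *level-crossing policy* sets $\gamma_k=1$ exactly when $|e_k|>\Delta_k$, where $\Delta_k$ is a function of $H_{k-1}$. It is white when $\Delta_k$ is the conditional $(1-p)$-quantile of $|e_k|$. This is the direct way to make the policy of [1] white.

**Theorem 3.2.** Consider a loop with controller (2) in a network of white policies, with $0<p,s<1$.

1. If $\ell\rho^2<1$, the loop is stable under every white policy of rate $p$.
2. If $\ell\rho^2>1$, the loop is unstable under every white level-crossing policy of rate $p$.

Call a sequence of events $\mathcal B_d$ *negligible* if $\mathbf P(\mathcal B_d)\le e^{Cd-cd^2}$. Since $\mathbf E|X_d|^4\le e^{Cd}$, the Cauchy–Schwarz inequality then gives $\sum_d\mathbf E[|X_d|^2;\mathcal B_d]<\infty$. The complements of the events
$$\Omega_d=\{|w_l|\le d\text{ for all }0\le l<d\}$$
are negligible.

**Proof of Theorem 3.2.** On $\Omega_d$ we have $|X_d|\le Cd^C\max(1,\rho)^d$. Also $\mathbf E_tW_d=\ell^d$. If $\ell\rho^2<1$, then $\mu_d^t$ has a summable bound that does not depend on $t$, and (4) gives part 1.

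For part 2, note that $\rho>1$, and consider the first cycle, $t=-1$. Let $\Delta^*_k$ be the threshold applied to $X_k$ after $k-1$ consecutive failed events. The event
$$\mathcal E_k=\{\Gamma_1=\dots=\Gamma_k=1\}=\{|X_l|>\Delta_l^*\text{ for }1\le l\le k\}$$
has probability $p^k$. Let $v$ be a unit left eigenvector of $A$ for an eigenvalue of modulus $\rho$. Then
$$\inf_{k\ge1}\rho^{-k}|X_k|\ \ge\ \rho^{-1}|v^*w_0|-\sum_{l\ge1}\rho^{-l-1}|w_l|. \tag{7}$$
The series converges almost surely and is independent of $w_0$. So the right side exceeds any given constant with positive probability. If $\Delta_k^*/\rho^k$ were bounded, $\mathbf P(\mathcal E_k)$ could not tend to zero. Hence $\Delta_k^*\ge\rho^k$ for infinitely many $k$. Fix such a $k$, and put $d=k^2$.

Let $\Pi_0$ be the spectral projector of $A$ for the eigenvalues of modulus $\rho$, and let $A_0$ be the restriction of $A$ to its range. Then $\|A_0^{-d}\|\le Cd^n\rho^{-d}$ and
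$$A_0^{-d}\Pi_0X_{k+d}=X_k-(I-\Pi_0)X_k+\sum_{l=0}^{d-1}A_0^{-l-1}\Pi_0w_{k+l}.$$
The last two terms form a centered Gaussian vector with second moment at most $C\rho_0^{2k}$, for some $1<\rho_0<\rho$. Its norm exceeds $\rho^k/2$ with probability at most $\varepsilon_k=C\exp(-c(\rho/\rho_0)^{2k})$. On $\mathcal E_k$, outside this exceptional event, $|X_{k+d}|\ge c\,d^{-n}\rho^d$. As $W_{k+d}\le1$,
$$\mu_{k+d}\ \ge\ c\,d^{-2n}\rho^{2d}\big[(p(1-s))^k\ell^d-\varepsilon_k\big].$$
The term $\varepsilon_k$ is doubly exponentially small, while $d=k^2$ and $\ell\rho^2>1$. The bound therefore tends to infinity along our sequence of $k$, and (4) shows instability. ∎

The proof indicates what a better policy must do. Words with few events have to occur with their Bernoulli probabilities, but the scheduler can choose which noise paths receive them. It should give them to paths on which the error happens to stay small. This requires a reserve of such paths after every history. Under level crossing, a short run of failed events almost exhausts the reserve.

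### 3.3 An Auxiliary System

We now construct a restarting policy that keeps such a reserve. Let $\nu$ be the number of $\lambda_i>1$, and assume $\nu\ge1$.

**Coordinates.** Decompose $A$ according to the moduli of its eigenvalues. This gives a surjective real linear map $\Pi:\mathbb R^n\to\mathbb R^\nu$ with $\Pi A=\Lambda V\Pi$. Here $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_\nu)$, and $V$ commutes with $\Lambda$ and has all its eigenvalues on the unit circle. In particular, $\|V^{\pm d}\|$ grows at most polynomially. The vector $Y_d=V^{-d}\Pi X_d$ satisfies
$$Y_{d+1}=\Lambda Y_d+v_d,\qquad v_d=V^{-d-1}\Pi w_d.$$
We call its coordinates $Y_d^i$ *modes*.

**Blocks.** Let $t_b=b(b+1)/2$. Block $b\ge1$ consists of the $b$ delays $t_{b-1}+1,\dots,t_b$. Over this block,
$$Y_{t_b}=\Lambda^b(Y_{t_{b-1}}+\eta_b),\qquad \eta_b=\sum_{l=0}^{b-1}\Lambda^{-l-1}v_{t_{b-1}+l}.$$
Since $R_w\succ0$, there is a nondecreasing, polynomially bounded sequence $K_b\ge1$ with
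$$K_b^{-2}I\preceq\operatorname{Cov}(\eta_b)\preceq K_b^2I.$$
The lower bound comes from the term $l=0$ alone. Mode $i$ is *confined at stage $b$* if $|Y^i_{t_b}|\le1/K_{b+1}$. Define
$$g_{i,b}=10\cdot2^\nu K_{b+1}^2\lambda_i^b.$$

The modes are correlated. The next lemma lets the scheduler treat them as if they left confinement independently.

**Lemma 3.3.** Condition on $X_1,\dots,X_{t_{b-1}}$ and the random numbers used so far. Let $J$ be a set of modes confined at stage $b-1$. Using $Y_{t_b}$ and fresh random numbers, the scheduler can select $J'\subseteq J$ so that:

- every mode in $J'$ is confined at stage $b$;
- the events $\{i\in J'\}$, $i\in J$, are independent, with probabilities $1/g_{i,b}$.

**Proof.** For a nonempty $I\subseteq J$, let $q(I)$ be the conditional probability that all modes in $I$ are confined at stage $b$. It is the probability that $(\eta_b^i)_{i\in I}$ lies in a box with sides $2\lambda_i^{-b}/K_{b+1}$. In this box each coordinate is at most $2/K_b$ in absolute value, so the density is at least $(\sqrt{2\pi}\,e^2K_b)^{-|I|}$. Since $2/(\sqrt{2\pi}\,e^2)>1/10$,
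$$q(I)\ge2^\nu\prod_{i\in I}g_{i,b}^{-1}\ge2^\nu q_0(I),\qquad\text{where } q_0(I)=\prod_{i\in I}g_{i,b}^{-1}\prod_{i\in J\setminus I}(1-g_{i,b}^{-1}).$$
Draw $I$ uniformly from all subsets of $\{1,\dots,\nu\}$. If $\emptyset\ne I\subseteq J$ and all its modes are confined at stage $b$, set $J'=I$ with probability $2^\nu q_0(I)/q(I)$. In all remaining cases set $J'=\emptyset$. Every nonempty $I\subseteq J$ is then selected with probability $q_0(I)$, so $J'$ has the required product law. ∎

**The policy.** For each mode, the scheduler keeps a *scale* $\sigma_i$ and a *marker* $z_i\in[1,\sigma_i]$. Both equal $1$ after a delivery. The marker bounds the size of the mode up to a subexponential factor, and the scale depends only on past events.

In block $b$, write
$$P_r=\binom br p^r(1-p)^{b-r},\qquad P_*=\min_rP_r=\min(p,1-p)^b,\qquad G(y)=\sum_{r=0}^b\min(P_r,y).$$
The function $G$ is an increasing bijection from $[0,\max_rP_r]$ to $[0,1]$. It satisfies $G(y)\le(b+1)y$, with equality for $y\le P_*$.

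*Step 1, at the start of block $b$.* Let $i$ be the first index with the largest scale.

- If $\sigma_iP_*<1$, draw $N$ from the law $(P_r)$, independently of everything else.
- Otherwise, put $y=G^{-1}(z_i/\sigma_i)$, draw $N$ uniformly from $\{r:P_r\ge y\}$, and update
$$(z_i,\sigma_i)\leftarrow\big((b+1)\sigma_iy,\ (b+1)\sigma_iP_N\big).$$

Schedule events at a uniformly random set of $N$ positions in the block.

*Step 2, at the end of block $b$.* Apply Lemma 3.3 to $J=\{i:z_i=1\}$, and multiply every $\sigma_i$ by $g_{i,b}$. Update the markers as follows.

- For $i\notin J$, multiply $z_i$ by $g_{i,b}$.
- For $i\in J'$, keep $z_i=1$.
- For $i\in J\setminus J'$, draw $z_i$ independently and uniformly from $(1,g_{i,b})$.

The policy is causal and does not use $s$. Let $\sigma_i(b)$ and $z_i(b)$ denote the values after block $b$.

**Lemma 3.4 (Whiteness).** For every $b\ge0$:

1. $\Gamma_1,\dots,\Gamma_{t_b}$ are i.i.d. Bernoulli($p$), and each $\sigma_i(b)\ge1$ is a function of them.
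2. Given these events, the $z_i(b)$ are independent, and $z_i(b)$ has the law of $\max(1,\sigma_i(b)U)$, with $U$ uniform on $(0,1)$.
3. If $z_i(b)=1$, then mode $i$ is confined at stage $b$.

Moreover, Step 1 never decreases a marker.

**Proof.** The claims hold for $b=0$. Assume them for $b-1$, and condition on the events before block $b$.

The first case of Step 1 gives an independent binomial $N$ and changes nothing else. In the second case, write $z_i=\max(1,\sigma_iU)$ and $y_0=G^{-1}(U)$. Then
$$y=\max(y_0,y_1),\qquad y_1=\frac1{(b+1)\sigma_i}\le P_*.$$
The sets $\{r:P_r\ge y\}$ and $\{r:P_r\ge y_0\}$ coincide, because both contain every $r$ when $y_0<y_1$. The density of $y_0$ is $G'(y_0)=\#\{r:P_r>y_0\}$. Hence $(N,y_0)$ has density $1$ on the set $\{0<y_0<P_N\}$. It follows that $N$ has law $(P_r)$, and that $U'=y_0/P_N$ is uniform and independent of $N$.

The new scale is $\sigma_i'=(b+1)\sigma_iP_N\ge1$, and the new marker is $\max(1,\sigma'_iU')$. The pair $(N,U')$ is independent of the other markers. So the distributional form in claim 2 holds after Step 1, given also the word of block $b$. That word has a binomial number of ones at uniform positions, which gives claim 1.

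The new marker equals $(b+1)\sigma_iy\ge\sigma_iG(y)=z_i$. In particular, every mode in $J$ had marker $1$ at stage $b-1$, so Lemma 3.3 applies and gives claim 3.

In Step 2, a marker equal to $1$ is replaced by an independent copy of $\max(1,g_{i,b}U)$, and a larger marker is multiplied by $g_{i,b}$. Given $\sigma U\le1$, with $\sigma\ge1$, the variable $\sigma U$ is uniform on $(0,1)$. So this step takes the law of $\max(1,\sigma U)$ to that of $\max(1,g_{i,b}\sigma U)$, independently in each mode. This gives claim 2. ∎

By Lemma 2.2, the policy is white. We next show that the scales bound the true error.

**Lemma 3.5 (Upper Bound).** If $t_b<d\le t_{b+1}$, then $|X_d|\le e^{C\sqrt d}\max_i\sigma_i(b)$ on $\Omega_d$.

**Proof.** Let $b'\le b$ be the last stage with $z_i(b')=1$. Then $|Y^i_{t_{b'}}|\le1$. In each block $l=b'+2,\dots,b$, the marker grows by a factor of at least $g_{i,l}\ge\lambda_i^l$. These blocks cover all but at most $2(b+1)$ of the delays in $(t_{b'},d]$. Therefore
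$$|Y_d^i|\le\lambda_i^{d-t_{b'}}\Big(1+\sum_{l<d}|v_l|\Big)\le\rho^{2(b+1)}z_i(b)\Big(1+\sum_{l<d}|v_l|\Big).$$
Here $z_i(b)\le\sigma_i(b)$ and $b\le\sqrt{2d}$. On $\Omega_d$, the last factor is polynomially bounded in $d$. So are $\|V^d\|$ and the component of $X_d$ that belongs to the eigenvalues of modulus at most $1$. ∎

**Lemma 3.6 (Growth of the Scales).** Let $\kappa=\max(\ell,\kappa_1,\dots,\kappa_\nu)$. Then
$$\mathbf E\big[W_{t_b}\max_i\sigma_i(b)^2\big]\le\kappa^{t_b}(b+2)^{Cb}.$$

**Proof.** For $m\le\nu$, let $S_m(b)$ be the geometric mean of the $m$ largest $\sigma_i(b)$. Set $S_{\nu+1}(b)=1$. Order the scales at the start of block $b$ as $\sigma_{(1)}\ge\dots\ge\sigma_{(\nu)}$, and put $\sigma_{(\nu+1)}=1$.

Let $\tilde\sigma$ be the vector $\sigma(b-1)$, with its selected entry multiplied by $P_N$ if the second case of Step 1 applies. Then
$$\sigma_i(b)\le Q_b\lambda_i^b\tilde\sigma_i,\qquad Q_b=10\cdot2^\nu(b+1)K_{b+1}^2.$$

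Suppose that $\sigma_{(1)}P_*\ge\sigma_{(m+1)}$. Then the second case of Step 1 applies, and the reduced entry remains among the $m$ largest entries of $\tilde\sigma$. Hence
$$S_m(b)\le Q_bD_m^{b/m}P_N^{1/m}S_m(b-1).$$
Otherwise $\sigma_{(1)}<\sigma_{(m+1)}/P_*\le S_{m+1}(b-1)/P_*$, and so
$$S_m(b)\le Q_b\rho^bP_*^{-1}S_{m+1}(b-1).$$

Put $Z_m(b)=\kappa^{-t_b}\mathbf E[W_{t_b}S_m(b)^2]$. The count $N$ is independent of the earlier events, and Lemma A.1 gives
$$D_m^{2b/m}\,\mathbf E\big[(1-s)^NP_N^{2/m}\big]\le\kappa_m^b.$$
Squaring and adding the two bounds on $S_m(b)$, we obtain
$$Z_m(b)\le Q_b^2Z_m(b-1)+e^{Cb}Z_{m+1}(b-1).$$
Since $Z_m(0)=1$, iteration yields
$$Z_m(b)\le Q_b^{2b}\Big(1+be^{Cb}\max_{l<b}Z_{m+1}(l)\Big).$$
Finally, $Z_{\nu+1}(b)=(\ell/\kappa)^{t_b}\le1$, and $Q_b$ is polynomially bounded. Downward induction on $m$ gives $Z_1(b)\le(b+2)^{Cb}$. ∎

### 3.4 Proof of Theorem 3.1

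**Sufficiency.** If $\rho\le1$, coin tossing is stabilizing by Theorem 3.2. Otherwise use the policy of Section 3.3. For $t_b<d\le t_{b+1}$ we have $W_d\le W_{t_b}$ and $d-t_b\le b+1\le\sqrt{2d}+1$. Lemmas 3.5 and 3.6 give
$$\mu_d\le\kappa^d\,e^{C\sqrt d\,\log(d+1)}+\mathbf E\big[|X_d|^2;\Omega_d^c\big].$$
Under (5) we have $\kappa<1$, so $\sum_d\mu_d<\infty$. Stability follows from (4).

**Necessity.** Suppose that $\kappa_m\ge1$, so that $D_m>0$. Fix any white policy, any controller of the stated form, and $t\ge0$. If there is a delivery at $t$ and none at $t+1,\dots,t+d$, then
$$x_{t+d}=X_d+\bar x_d.$$
Here $\bar x_d$ is $A^dx_t$ plus the response to the inputs that the controller generates when nothing further arrives. Under $\mathbf P_t$, it is independent of $w_t,w_{t+1},\dots$.

Thus $X_d+\bar x_d$ is the sum of $A^{d-1}w_t$ and a vector independent of $w_t$. By Weyl's inequality [15, Theorem 3.3.2], the product of the $m$ largest singular values of $A^{d-1}$ is at least $D_m^{d-1}$. Given the independent vector, the event $|X_d+\bar x_d|\le R$ therefore confines an $m$-dimensional orthogonal projection of $w_t$ to a box of volume at most $(2R)^m/D_m^{d-1}$. The densities of all such projections are uniformly bounded, because $R_w\succ0$. Hence
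$$\mathbf P_t(|X_d+\bar x_d|\le R)\le C_0R^mD_m^{-d}, \tag{8}$$
with $C_0$ independent of $t$, $d$ and $R$.

By Lemma 2.2, the event $\{\Gamma_1+\dots+\Gamma_d=r\}$ has probability $P_r=\binom drp^r(1-p)^{d-r}$. Choose $R_r$ so that the right side of (8) equals $P_r/2$. Then $|X_d+\bar x_d|>R_r$ on a part of this event that has probability at least $P_r/2$. By Lemma A.1,
$$\mathbf E_t\big[W_d|X_d+\bar x_d|^2\big]\ge\sum_r(1-s)^r\frac{P_r}2R_r^2=cD_m^{2d/m}\sum_r(1-s)^rP_r^{1+2/m}\ge\frac{c\,\kappa_m^d}d.$$
Splitting according to the last delivery and using (3), we find
$$\mathbf E|x_k|^2\ge c\,ps\sum_{d=1}^k\frac{\kappa_m^d}{d}.$$
This tends to infinity, also in the boundary case $\kappa_m=1$. ∎

## 4 Event-Triggering Policy Synthesis

The policy of Section 3.3 establishes the limit, but its variance bound has large constants. For a first-order plant and known $s$, a small change to the constant-probability policy is enough. Put
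$$\beta=1-p+p\sqrt[3]{1-s},\qquad f=\frac{p\sqrt[3]{1-s}}\beta.$$

**Dummy-event policy.** At delay $d$, let $\Delta_d$ be the $\beta$-quantile of $|X_d|$ given $\Gamma_1,\dots,\Gamma_{d-1}$. Generate an event if $|X_d|>\Delta_d$. Otherwise generate an event with probability $f$. Restart after each delivery.

The conditional law of $|X_d|$ is continuous, so the conditional event probability is $1-\beta+\beta f=p$. The policy is therefore white. The thresholds are obtained by propagating one scalar density along the observed events.

**Theorem 4.1.** Consider a first-order loop with controller (2) in a network of white policies, with $0<p,s<1$. The loop is stable under the dummy-event policy if and only if (6) holds.

**Proof.** Necessity follows from Theorem 3.1. For sufficiency, let $F_d^-$ and $F_d$ be the distribution functions of $|X_d|$ given the first $d-1$ and the first $d$ event indicators, respectively. Bayes' rule gives $F_d=\Phi_{\Gamma_d}\circ F_d^-$, where
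$$\Phi_0(u)=\min(1,u/\beta),\qquad\Phi_1(u)=\frac{f\min(u,\beta)+\max(u-\beta,0)}p.$$
Both maps are nondecreasing on $[0,1]$, equal $1$ at $1$, and have Lipschitz constant at most $K=1/\min(\beta,p)$. With $c_0=\beta$ and $c_1=p/f$,
$$\Phi_\gamma(\min(1,y))\ge\min(1,y/c_\gamma),\qquad y\ge0. \tag{9}$$

Fix a horizon $T$, which is used only in the analysis. Let $\varepsilon=\mathbf P(|w_0|>T)$, and define
$$\sigma_0=1,\quad\sigma_d=c_{\Gamma_d}(\rho\sigma_{d-1}+2T),\qquad\varepsilon_0=0,\quad\varepsilon_d=K(\varepsilon_{d-1}+\varepsilon).$$
We claim that
$$F_d(x)\ge\min(1,x/\sigma_d)-\varepsilon_d,\qquad x\ge0. \tag{10}$$
This is clear for $d=0$. Assume it for $d-1$, put $R=\rho\sigma_{d-1}+T$, and let $U$ be uniform on $[-R,R]$ and independent of the noise. The conditional distribution function of $|AX_{d-1}|$ is at least that of $|U|$ minus $\varepsilon_{d-1}$. The function $y\mapsto\mathbf P(|y+w_{d-1}|\le x)$ is even, nonincreasing in $|y|$, and takes values in $[0,1]$. Hence
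$$F_d^-(x)\ge\mathbf P(|U+w_{d-1}|\le x)-\varepsilon_{d-1}.$$
For a fixed number $w$ with $|w|\le T$,
$$\mathbf P(|U+w|\le x)=\frac{\min(x,R+w)+\min(x,R-w)}{2R}\ge\min\Big(1,\frac x{R+T}\Big),$$
because the middle expression is concave in $x$, vanishes at $0$, and equals $1$ for $x\ge R+T$. So
$$F_d^-(x)\ge\min\big(1,x/(R+T)\big)-\varepsilon_{d-1}-\varepsilon.$$
Applying (9) and the Lipschitz bound proves (10).

In particular, $\mathbf P(|X_T|>\sigma_T)\le\varepsilon_T\le TK^T\varepsilon$. These events, indexed by $T$, are negligible. It remains to bound $r_d=(\mathbf E[W_d\sigma_d^2])^{1/2}$. The choice of $f$ gives
$$\mathbf E\big[(1-s)^{\Gamma_d}c_{\Gamma_d}^2\big]=(1-p)\beta^2+p(1-s)(p/f)^2=\beta^3.$$
By independence of the $\Gamma_d$ and Minkowski's inequality,
$$r_d\le\beta^{3/2}\big(\rho\,r_{d-1}+2T\ell^{(d-1)/2}\big).$$
Hence $r_T^2\le CT^4\max(\rho^2\beta^3,\ell)^T$. Under (6), the bound $\mu_T\le r_T^2+\mathbf E[X_T^2;|X_T|>\sigma_T]$ is summable in $T$, and (4) gives stability. ∎

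## 5 Examples

The numbers below are evaluations of (1) and (5). By Theorem 3.2, the bound from (1) is also the critical value for white level crossing.

**Example 5.1 (Two Loops on a Collision Channel).** Return to Example 2.1, now with white policies of a common rate $p$, so that $s=1-p$. Condition (1) is weakest at $p=1/2$, where it gives $\rho<2/\sqrt3\approx1.155$. The plants of Example 2.1 are thus stable under any white policies of this rate.

Condition (6) reads $\rho^2(1-p+p^{4/3})^3<1$. It is weakest at $p=27/64$, where it gives
$$\rho<(256/229)^{3/2}\approx1.182.$$
The best rate for stability is lower than the rate that maximizes throughput.

**Example 5.2 (Retransmissions).** Let two first-order loops have ten slots per period, and let an undelivered packet be sent with probability $1/2$ in each slot. A packet remains undelivered with probability $2^{-10}$ if it is alone, and with probability $6\cdot2^{-10}$ if both loops have an event. Hence $1-s=(1+5p)/1024$. At $p=1/2$, the critical value of $\rho$ is $1.41$ for white level crossing and $2.29$ for the dummy-event policy. The traffic has exactly the same distribution in the two cases.

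**Example 5.3 (Order of the Plant).** The design in [1, Section 5] has event probability $0.8$ and a reported reliability of $0.7056$. Take a link with the corresponding values $p=0.8$ and $s=0.882$, and let $A=\rho I_n$.

| | $n=1$ | $n=2$ | $n=4$ | Condition (1) |
|---|---|---|---|---|
| Critical $\rho$ | 2.193 | 2.106 | 2.017 | 1.843 |

For $n=1$, the dummy-event policy places its threshold at the conditional $0.592$-quantile and uses $f=0.662$.

## 6 Conclusions

White policies make Bianchi's assumption exact in a finite network with a memoryless CRM. For the linear Gaussian model, we have found the exact set of plants that they can stabilize. This set is strictly larger than the one for coin tossing, although the network carries traffic with the same distribution. White level crossing fails beyond the coin-tossing limit, and for first-order plants dummy events close the gap.

The converse applies to white policies and to controllers that do not observe failed attempts. It does not limit designs with correlated traffic. We have not decided the case $\ell\rho^2=1$ for level crossing. The smallest variance that a white policy can achieve inside the region (5) also remains open.

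## Appendix A: A Binomial Estimate

Both halves of Theorem 3.1 lead to the same sum.

**Lemma A.1.** Let $P_r=\binom drp^r(1-p)^{d-r}$. For all integers $d,m\ge1$,
$$\frac3{64d}\,\beta_m^{d(m+2)/m}\ \le\ \sum_{r=0}^d(1-s)^rP_r^{1+2/m}\ \le\ \beta_m^{d(m+2)/m}.$$

**Proof.** The numbers $\tilde P_r=P_r(1-s)^{rm/(m+2)}/\beta_m^d$ form a binomial law with $d$ trials. The sum in the lemma equals $\beta_m^{d(m+2)/m}\sum_r\tilde P_r^{1+2/m}$, and
$$\sum_r\tilde P_r^3\le\sum_r\tilde P_r^{1+2/m}\le1.$$
The variance of this law is at most $d/4$. By Chebyshev's inequality, mass at least $3/4$ lies within $\sqrt d$ of its mean, and hence on at most $3\sqrt d$ integers. Hölder's inequality gives $\sum_r\tilde P_r^3\ge(3/4)^3/(9d)=3/(64d)$. ∎
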